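# The Accelerated Linearized Bregman Method Requires a Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman (LB) method and its accelerated version (ALB) use the constraint $Ax=b$ only through the gradient of $\frac12\|Ax-b\|^2$. LB still converges when this term is replaced by a smooth convex loss $\ell(Ax-b)$. We determine the losses for which the same is true of ALB. Among strongly convex $C^2$ losses with Lipschitz gradient in two or more variables, they are exactly the quadratic ones. For every other loss in this class and every step length, there is a convex objective for which the residual of ALB stays away from zero. If the momentum is capped at $\beta<1$, the largest step length that is safe on all problems has exact order $(1-\beta)^2$ for each such loss, whereas it is bounded below for quadratic losses. We also exhibit the failure on basis pursuit, and on a box-constrained $\ell_1$ problem with the Huber loss.

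## 1. Introduction

We consider the problem

$$\min_{x\in X}\ g(x):=J(x)+\frac1{2\mu}\|x\|^2\quad\text{s.t.}\quad Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $\mu>0$, and $J:\mathbb R^n\to\mathbb R$ is convex. The set $X$ is closed and convex, and its interior contains a solution of $Ax=b$. We assume that $0$ minimizes $J$ over $X$, and denote the solution of (1.1) by $x^*$. For $J(x)=\|x\|_1$, $X=\mathbb R^n$ and large $\mu$, $x^*$ solves the basis pursuit problem [18].

The linearized Bregman (LB) method for (1.1) was introduced in [19], and Yin [18] identified it with gradient descent on the Lagrangian dual. Huang, Ma and Goldfarb [8] obtained the accelerated linearized Bregman (ALB) method by extrapolating both the iterate and its subgradient. They showed that ALB is Nesterov's method [11] on the dual, so that the iteration complexity drops from $O(1/\epsilon)$ to $O(1/\sqrt\epsilon)$.

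Both methods can be run with a general loss $\ell(Ax-b)$ in place of least squares. LB is then a mirror descent method [2] and converges to the same point $x^*$. This suggests a question about the algorithm of [8]: *for which losses does ALB still converge?*

By a *loss* we mean a convex function $\ell:\mathbb R^m\to\mathbb R$ with an $L$-Lipschitz gradient, $\ell(0)=0$, and unique minimizer $0$. A loss is *regular* if it is also $C^2$ and strongly convex. We use the momentum coefficients

$$\beta_0=0,\qquad \beta_k=\min\Big\{\beta,\frac{k-1}{k+2}\Big\}\quad(k\ge1), \tag{1.2}$$

with a cap $\beta\in[0,1]$. Thus $\beta=0$ gives LB, and $\beta=1$ gives the coefficients of [8]. Let $\sigma_\ell(\beta)$ be the supremum of all $\sigma\ge0$ such that $x^k\to x^*$ on every problem (1.1) whenever the step length $\tau$ satisfies $\tau\mu L\|A\|^2<\sigma$. For regular losses with $m\ge2$, and $\beta$ near or equal to $1$, we prove that

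$$\begin{aligned}&\sigma_\ell(\beta)\ge1&&\text{if $\ell$ is quadratic},\\ &\tfrac{16}{17}(1-\beta)^2\le\sigma_\ell(\beta)\le C_\ell(1-\beta)^2&&\text{otherwise}.\end{aligned} \tag{1.3}$$

In particular, $\sigma_\ell(1)>0$ if and only if $\ell$ is quadratic. The upper bound is our main result. It applies to each individual loss, including radial losses and those that differ from least squares only slightly and only on a small ball.

Several earlier works are related. Bungert et al. [4] proposed LB with momentum for general losses, and proved convergence for the method without momentum. In the dual variable, LB with a general loss is the dual space preconditioning of Maddison et al. [10], a heavy-ball variant of which is analyzed in [12]. Bregman methods that average their primal iterates do accelerate for all smooth convex losses [16], so (1.3) concerns the particular extrapolation used in [8].

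The known negative results have other causes. Those for Bregman methods in [3, 5] are set in the framework of relative smoothness, while our $g$ is strongly convex and our loss has a Lipschitz gradient. The Euclidean heavy-ball method can cycle [7, 9], but it converges for step lengths of order $1-\beta$ [6]. The scaling $(1-\beta)^2$ corresponds to the damping condition of Attouch and Maingé [1] for cocoercive operators that are not gradients. In our setting each of the two maps involved is a gradient, and the difficulty comes from composing them. We are not aware of an earlier characterization of the losses for which ALB converges.

Section 2 states the method and proves the lower bounds in (1.3). Section 3 proves the upper bound and treats basis pursuit. Section 4 gives a constrained example with the Huber loss, and Section 5 concludes.

## 2. Linearized Bregman Methods with a General Loss

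For $\ell=\frac12\|\cdot\|^2$, $X=\mathbb R^n$ and $\beta=1$, the following is Algorithm 4 of [8].

> **Algorithm 1** (ALB with loss $\ell$).
>
> Input: $x^0=\tilde x^0=p^0=\tilde p^0=0$, $\mu>0$, $\tau>0$. For $k=0,1,\dots$:
>
> 1. $x^{k+1}=\arg\min_{x\in X}\ J(x)-\langle\tilde p^k,x\rangle+\tau\langle A^\top\nabla\ell(A\tilde x^k-b),x\rangle+\frac1{2\mu}\|x-\tilde x^k\|^2$;
> 2. $p^{k+1}=\tilde p^k-\tau A^\top\nabla\ell(A\tilde x^k-b)-\frac1\mu(x^{k+1}-\tilde x^k)$;
> 3. $\tilde x^{k+1}=x^{k+1}+\beta_{k+1}(x^{k+1}-x^k)$ and $\tilde p^{k+1}=p^{k+1}+\beta_{k+1}(p^{k+1}-p^k)$.

Define

$$x(w):=\arg\min_{x\in X}\{g(x)-\langle w,x\rangle\},\qquad G(y):=\max_{x\in X}\{\langle y,Ax-b\rangle-g(x)\}.$$

The function $G$ is convex and bounded below. Its gradient $\nabla G(y)=Ax(A^\top y)-b$ is Lipschitz with constant $\Lambda:=\mu\|A\|^2$.

**Lemma 2.1.** *Algorithm 1 generates $x^k=x(A^\top y^k)$, where $y^{-1}=y^0=0$ and*

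$$y^{k+1}=y^k+\beta_k(y^k-y^{k-1})-\tau\nabla\ell(\tilde r^k),\qquad \tilde r^k:=r^k+\beta_k(r^k-r^{k-1}),\quad r^k:=\nabla G(y^k). \tag{2.1}$$

*Proof.* Put $w^k=p^k+x^k/\mu$. Steps 2 and 3 give $w^{k+1}=w^k+\beta_k(w^k-w^{k-1})-\tau A^\top\nabla\ell(A\tilde x^k-b)$, and Step 1 says that $x^{k+1}=x(w^{k+1})$. Since $x^0=0=x(0)$, induction gives $w^k=A^\top y^k$ and $r^k=Ax^k-b$. ∎

Part (b) of the next theorem is the usual energy estimate for Nesterov's method.

**Theorem 2.2.** *We have $x^k\to x^*$ in each of the following cases:*

*(a) $\ell$ is any loss and $\tau\mu L\|A\|^2<\dfrac{2(1-\beta)^2}{1+3\beta-2\beta^2}$;*

*(b) $\ell$ is a quadratic loss and $\tau\mu L\|A\|^2<1$.*

*Proof.* We first show that $r^k\to0$.

(a) Let $d^k=y^k-y^{k-1}$, $q^k=\nabla\ell(\tilde r^k)$ and $\Delta_k=G(y^k)-\inf G$. Smoothness of $G$ and cocoercivity of $\nabla\ell$ give

$$\begin{aligned}\Delta_{k+1}-\Delta_k&\le\beta_k\langle r^k,d^k\rangle-\tau\langle r^k,q^k\rangle+\tfrac\Lambda2\|d^{k+1}\|^2,\\ \langle r^k,d^k\rangle&\le\Delta_k-\Delta_{k-1}+\tfrac\Lambda2\|d^k\|^2,\\ \langle r^k,q^k\rangle&\ge\tfrac1L\|q^k\|^2-\beta\Lambda\|d^k\|\|q^k\|.\end{aligned}$$

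Let $Q_N=\sum_{k\le N}\|q^k\|^2$. From $\|d^{k+1}\|\le\beta\|d^k\|+\tau\|q^k\|$ we get $\sum_{k\le N+1}\|d^k\|^2\le\tau^2Q_N/(1-\beta)^2$. Since $\beta_k$ is nondecreasing, $\sum_{k\le N}\beta_k(\Delta_k-\Delta_{k-1})\le\beta\Delta_N$. Summing over $k\le N$ therefore yields

$$\Delta_{N+1}+cQ_N\le\Delta_0+\beta\Delta_N,\qquad c:=\frac\tau L-\tau^2\Lambda\Big(\frac\beta{1-\beta}+\frac{1+\beta}{2(1-\beta)^2}\Big)>0.$$

Hence $\Delta_N$ and $Q_N$ are bounded, so $q^k\to0$ and $d^k\to0$. By convexity, $\|\nabla\ell\|$ is bounded away from zero outside each neighborhood of $0$. Thus $\tilde r^k\to0$, and so $r^k\to0$.

(b) Let $\ell(r)=\frac12r^\top Hr$. Replacing $(A,b)$ by $(H^{1/2}A,H^{1/2}b)$, we may assume that $H=I$ and $\tau\Lambda<1$. Put $\hat y^0=0$ and $\hat y^{k+1}=y^k-\tau r^k$. Then (2.1) gives $y^k=\hat y^k+\beta_k(\hat y^k-\hat y^{k-1})$ for $k\ge1$. Smoothness and convexity give

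$$G(\hat y^{k+1})\le G(\hat y^k)+\beta_k\langle r^k,\hat y^k-\hat y^{k-1}\rangle-\tau(1-\tau\Lambda/2)\|r^k\|^2.$$

It follows that $G(\hat y^k)+\|\hat y^k-\hat y^{k-1}\|^2/(2\tau)$ decreases by at least $\frac\tau2(1-\tau\Lambda)\|r^k\|^2$ at step $k$. Hence $r^k\to0$.

In both cases, $x^k$ minimizes $g$ over $\{x\in X:Ax=b+r^k\}$. Let $x^\circ$ be a feasible interior point of $X$. For a suitable constant $C$ and large $k$, this set contains the point $x^*+C\|r^k\|(x^\circ-x^*)+A^\dagger r^k$, which tends to $x^*$. So $\limsup g(x^k)\le g(x^*)$. Therefore $\{x^k\}$ is bounded, and its only limit point is $x^*$. ∎

Since $1+3\beta-2\beta^2\le17/8$, this proves the lower bounds in (1.3). For $\beta=0$, condition (a) is the classical one, $\tau\mu L\|A\|^2<2$.

## 3. The Accelerated Method with a Nonquadratic Loss

**Theorem 3.1.** *Let $\ell$ be a regular nonquadratic loss on $\mathbb R^m$, $m\ge2$. There are constants $C>0$, $\bar\beta<1$ and a matrix $A\in\mathbb R^{m\times2}$ with orthonormal columns such that the following holds. For all $\beta\in[\bar\beta,1]$ and $\tau,\mu>0$ with $\tau\mu\ge C(1-\beta)^2$, there are $J$ and $b$ for which Algorithm 1, with $X=\mathbb R^2$, has bounded iterates and*

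$$\liminf_{k\to\infty}\|Ax^k-b\|>0. \tag{3.1}$$

*This persists under small changes of $b$ within the range of $A$.*

The proof starts from the observation that if $G$ is the conjugate $\ell^*$, then $\nabla\ell\circ\nabla G$ is the identity, and (2.1) behaves like a weakly damped harmonic oscillator. In Section 3.1 we find a perturbation that balances the damping on one ellipse and makes this ellipse attracting. In Section 3.2 we show that the method can reach the ellipse from rest.

### 3.1. An Attracting Ellipse

Fix a regular nonquadratic loss $\Phi$ on $\mathbb R^2$. Let $\psi=\nabla\Phi^*$ and $K=\nabla^2\Phi^*$, and let $\Omega$ be the rotation by $\pi/2$. For $S\succ0$ let $E(S)=\{u:u^\top S^{-1}u\le1\}$. For $u\in\partial E(S)$ put

$$n_u=S^{-1}u,\qquad \nu_u=K(u)^{-1}n_u.$$

These vectors are normal to $\partial E(S)$ at $u$ and to the $C^1$ curve $\psi(\partial E(S))$ at $\psi(u)$, respectively. We abbreviate a subscript $u_i$ to $i$. The next lemma is the only place where we use that $\Phi$ is not quadratic.

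**Lemma 3.2.** *There are $S_0\succ0$ and linearly independent points $u_1,u_2\in\partial E(S_0)$ with $\langle n_1,\nu_2\rangle=0$ and $\langle n_2,\nu_1\rangle\ne0$.*

*Proof.* Let $u_1,u_2$ be independent. For $M\succ0$ set

$$\varrho(M)=\frac{u_1^\top Mu_2}{u_1^\top Mu_1+u_2^\top Mu_2}\in\big(-\tfrac12,\tfrac12\big).$$

For $|c|<1$, the ellipse $\{\xi_1u_1+\xi_2u_2:\xi_1^2+2c\xi_1\xi_2+\xi_2^2=1\}$ passes through both points. In the dual basis its normals there are $n_1=(1,c)$ and $n_2=(c,1)$. Inverting the matrix $(u_i^\top Mu_j)$ shows that

$$n_1^\top M^{-1}n_2=0\iff \frac c{1+c^2}=\varrho(M).$$

Choose $c$ so that this holds for $M=K(u_2)$. It then suffices to find $u_1,u_2$ with $\varrho(K(u_1))\ne\varrho(K(u_2))$.

Suppose that equality holds for all independent pairs. This property is invariant under linear changes of variables, so assume $K(0)=I$. Take $u_1=u$ and $u_2=t\Omega u$, divide the equality by $t$, and let $t\to0$. We get $u^\top K(u)\Omega u=0$, so $K(u)u$ is parallel to $u$. Then $\psi(u)=\int_0^1K(tu)u\,dt$ is also parallel to $u$, so $\Phi^*$ is radial.

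Write $\psi(u)=\theta(\rho)u$ with $\rho=\|u\|$. The tangential and radial eigenvalues of $K(u)$ are $\theta$ and $(\rho\theta)'$. Denote their ratio by $1+j(\rho)$. If $u_1,u_2$ have norms $\rho_1,\rho_2$ and make an angle $\pi/4$, then

$$\frac{\rho_1\rho_2}{\sqrt2\,\varrho(K(u_1))}=\rho_1^2+\rho_2^2+\tfrac12\rho_2^2\,j(\rho_1),$$

and symmetrically for $K(u_2)$. Hence $j(\rho)/\rho^2$ is constant. Regularity makes $j$ bounded, so $j\equiv0$. Then $\theta$ is constant and $\Phi$ is quadratic, a contradiction. ∎

For $W\in C_c^\infty(\mathbb R^2\setminus\{0\})$ put $P=\nabla W\circ\psi$ and

$$V_W(S)=\frac1{2\pi}\oint_{\partial E(S)}\big(P\,du^\top+du\,P^\top\big),$$

where the ellipse is traversed counterclockwise. The last part of the next proof adapts the high-gain argument for pole assignment in control theory; see Wang [17].

**Lemma 3.3.** *There is a $W$ for which $S_0$ is an asymptotically stable equilibrium of $S'=-S+V_W(S)$.*

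*Proof.* By Green's theorem, $2\pi V_W(S)=\int_{E(S)}(DP\,\Omega^\top+\Omega\,DP^\top)$. Changing $S$ in a symmetric direction $\Sigma$ moves $\partial E(S)$ with normal speed $n_u^\top\Sigma n_u/(2\|n_u\|)$. So $V_W$ is $C^1$, and

$$DV_W(S_0)\Sigma=\frac1{2\pi}\oint(DP\,\Omega^\top+\Omega\,DP^\top)\,\frac{n_u^\top\Sigma n_u}{2\|n_u\|}\,|du|. \tag{3.2}$$

This operator acts on the three-dimensional space of symmetric matrices. Integration by parts gives its trace:

$$\operatorname{tr}DV_W(S_0)=-\frac1{2\pi}\oint n_u^\top dP=\frac1{2\pi}\oint P^\top S_0^{-1}du=\tfrac12\operatorname{tr}\big(S_0^{-1}V_W(S_0)\big). \tag{3.3}$$

For $u\in\partial E(S_0)$ define

$$\lambda_u(\Sigma)=n_u^\top\Sigma n_u,\qquad w_u=\nu_u(\Omega n_u)^\top+(\Omega n_u)\nu_u^\top,\qquad N_u\Sigma=\lambda_u(\Sigma)w_u.$$

Then $\lambda_{u'}(w_u)=2\langle n_{u'},\nu_u\rangle\langle n_{u'},\Omega n_u\rangle$. Together with Lemma 3.2, this gives

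$$\lambda_u(w_u)=0,\qquad\lambda_1(w_2)=0,\qquad\lambda_2(w_1)\neq0,\qquad\lambda_1(w_u)\ne0\ \text{ for $u\ne u_1$ near $u_1$}. \tag{3.4}$$

So $w_1,w_2$ form a basis of $\ker\lambda_1$, and the $w_u$ span all symmetric matrices.

We now examine the range of the linear map $W\mapsto(V_W(S_0),DV_W(S_0))$. Fix $u\in\partial E(S_0)$ and a bump function $\phi\ge0$ with $\phi(0)>0$. For $j=1,2$ let

$$W_{j,\delta}(r)=\frac1{j\delta}\langle\nu_u,r-\psi(u)\rangle^j\,\phi\Big(\frac{r-\psi(u)}\delta\Big).$$

On the part of $\psi(\partial E(S_0))$ inside the support, $\langle\nu_u,r-\psi(u)\rangle=o(\delta)$. There we have

$$\delta\nabla W_{1,\delta}=\phi\,\nu_u+o(1),\qquad\nabla W_{2,\delta}=o(1),\qquad\delta\nabla^2W_{2,\delta}=\phi\,\nu_u\nu_u^\top+o(1).$$

Let $\delta\to0$. For $j=1$, $V_W(S_0)$ tends to a positive multiple of $w_u$. For $j=2$, use $DP=(\nabla^2W\circ\psi)K$ and $\nu_u^\top K(u)=n_u^\top$ in (3.2). It follows that $(V_W(S_0),DV_W(S_0))$ tends to a positive multiple of $(0,N_u)$.

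Finite-dimensional subspaces are closed. We can therefore choose $W$ with $V_W(S_0)=S_0$, and then add any element of $\mathcal N:=\operatorname{span}\{N_u\}$ to the Jacobian $B=-\mathrm{Id}+DV_W(S_0)$ while keeping this equilibrium. By (3.3), $\operatorname{tr}B=-2$. By (3.4), every element of $\mathcal N$ has trace zero.

Let $N=N_1+qN_2$ with $q\ne0$. By (3.4), $N^2=qN_2N_1$ and $N^3=0$. Moreover,

$$\begin{aligned}\operatorname{tr}(NN_u)&=\lambda_1(w_u)\lambda_u(w_1)+q\lambda_2(w_u)\lambda_u(w_2),\\ \operatorname{tr}(N^2N_u)&=q\lambda_2(w_1)\,\lambda_1(w_u)\lambda_u(w_2).\end{aligned}$$

A nonzero quadratic form cannot vanish on an arc of directions. Hence, by (3.4), $\lambda_1(w_u)\lambda_u(w_1)$ and $\lambda_1(w_u)\lambda_u(w_2)$ are linearly independent functions of $u$. For small $q\neq0$, so are the two displayed traces. Thus the map $\tilde N\mapsto(\operatorname{tr}\tilde N^2,\operatorname{tr}\tilde N^3)$ on $\mathcal N$ vanishes at $N$ and has a surjective derivative there.

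By the implicit function theorem, for small $t>0$ there is $\tilde N\in\mathcal N$ with

$$\operatorname{tr}(\tilde N+tB)^j=3(-2t/3)^j,\qquad j=2,3.$$

The same equality holds for $j=1$. By Newton's identities, all three eigenvalues of $B+\tilde N/t$ equal $-2/3$. ∎

### 3.2. Reaching the Ellipse from Rest

We study the planar version of (2.1), with functions $f,\Gamma$ in place of $\ell,G$ and with errors $\xi_k$:

$$u^{k+1}=u^k+\beta_k(u^k-u^{k-1})-h^2F_k,\qquad F_k=\nabla f\big(r^k+\beta_k(r^k-r^{k-1})\big)+\xi_k, \tag{3.5}$$

where $r^k=\nabla\Gamma(u^k)$ and $u^{-1}=u^0$. The proof below uses first-order averaging [13] and the differential equation of Su, Boyd and Candès [15]. The extra damping of order $h$ in (3.7) is the gradient correction studied in [14].

**Proposition 3.4.** *There are $\varepsilon_0,\bar L>0$, depending only on $\Phi$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and suppose that*

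$$\text{(i)}\ \ \beta=1,\ h=\varepsilon,\qquad\text{or}\qquad\text{(ii)}\ \ \beta=1-\varepsilon h,\ 0<h\le\varepsilon^2.$$

*Prescribe either (I) $f=\Phi$ or (II) $\Gamma=\Phi^*$. Then the other function and $u^0$ can be chosen so that:*

1. *$f$ and $\Gamma$ are $C^2$ losses with $\bar L$-Lipschitz gradients and at least quadratic growth;*
2. *for all errors with $\|\xi_k\|\le\varepsilon^2$, the iterates (3.5) lie in a bounded set independent of the errors, and $\liminf\|u^k\|\ge\varepsilon_0$;*
3. *$\langle e_1,u^0\rangle<0$, and all these iterates satisfy $\langle e_1,u^k\rangle\ge2\langle e_1,u^0\rangle$.*

*Proof.* It suffices to find constants for each of the four combinations of cases. Put

$$v^k=(u^k-u^{k-1})/h,\qquad t_k=(k+2)h,\qquad s_k=\varepsilon t_k.$$

In Steps 1–3 we analyze a base pair $(f_0,\Gamma_0)$ and find states at a fixed time $T$ that lead to the ellipse. In Step 4 we modify one function so that such a state is reached from rest.

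*Step 1: the amplitude equation.* Take $W$ from Lemma 3.3. Let

$$(f_0,\Gamma_0)=\big(\Phi,(\Phi+\varepsilon W)^*\big)\ \text{ in case (I)},\qquad(f_0,\Gamma_0)=(\Phi-\varepsilon W,\Phi^*)\ \text{ in case (II)}.$$

For small $\varepsilon$ these are regular losses, with Hessian eigenvalues in a fixed interval $[1/\kappa,\kappa]$. In both cases

$$\nabla f_0(\nabla\Gamma_0(u))=u-\varepsilon\nabla W(\nabla\Gamma_0(u)).$$

As $\varepsilon\to0$, we have $\nabla\Gamma_0\to\psi$, $\nabla^2\Gamma_0\to K$ and $\nabla^2f_0\to\nabla^2\Phi$ locally uniformly. Also $\nabla^2\Phi(\psi(u))K(u)=I$. The mean value theorem therefore gives, for the base pair,

$$\|F_k-u^k\|\le C\varepsilon(\|u^k\|+\|v^k\|)+\varepsilon^2, \tag{3.6}$$

$$F_k=u^k-\varepsilon P(u^k)+\beta_khv^k+o(\varepsilon). \tag{3.7}$$

Estimate (3.6) is global, and (3.7) is uniform for bounded $(u^k,v^k)$.

Define $\omega>0$ by $2\cos\omega=2-h^2$, so that $\omega\sim h$. Introduce the vectors in $\mathbb C^2$

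$$z^k=\frac{e^{i\omega}u^k-u^{k-1}}{i\sin\omega},\qquad Z^k=e^{-i\omega k}z^k.$$

Then $u^k=\operatorname{Re}z^k$ and $v^k=-\operatorname{Im}z^k+O(h\|z^k\|)$, and (3.5) becomes

$$Z^{k+1}=Z^k+\frac{ih^2}{\sin\omega}\,e^{-i\omega k}\Big(\frac{1-\beta_k}hv^k+F_k-u^k\Big). \tag{3.8}$$

Let $a(s)=1+3/s$ in case (i), and $a(s)=\max\{1,3/s\}$ in case (ii). Fix $s_0>0$. For $s_k\ge s_0$ and bounded $Z^k$, (3.7) and (3.8) give

$$\frac{Z^{k+1}-Z^k}{h\varepsilon}=-\frac{a(s_k)}2\big(Z^k-e^{-2i\omega k}\overline{Z^k}\big)-ie^{-i\omega k}P\big(\operatorname{Re}(Z^ke^{i\omega k})\big)+o(1).$$

Over a block of $\lfloor2\pi/\omega\rfloor$ steps, $Z^k$ and $s_k$ change by $O(\varepsilon)$. The sum over the block is a Riemann sum in the angle $\omega k$. Up to an error $o(\varepsilon)$, it is one Euler step for

$$Z'=-\tfrac12a(s)Z+\mathcal V(Z),\qquad\mathcal V(Z):=-\frac i{2\pi}\int_0^{2\pi}e^{-i\theta}P\big(\operatorname{Re}(Ze^{i\theta})\big)\,d\theta. \tag{3.9}$$

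The field $\mathcal V$ is globally Lipschitz, vanishes at $0$, and commutes with multiplication by $e^{i\theta}$. By Gronwall's inequality, $Z^k$ follows (3.9) with error $o(1)$ on $s$-intervals of bounded length. This is uniform over starting times $s\ge s_0$ and bounded starting values.

*Step 2: large times.* Write $Ze^{i\theta}=u-iv$ and $S=uu^\top+vv^\top$; this matrix does not depend on $\theta$. If $\det[u\ v]>0$, then $u$ traverses $\partial E(S)$ counterclockwise with $du=v\,d\theta$, and (3.9) gives

$$S'=-a(s)S+V_W(S).$$

The matrix $[u\ v]$ equals $S^{1/2}$ times a rotation, so $S$ determines such a $Z$ up to its phase. By Lemma 3.3, the circle $\mathcal O$ of such vectors with $S=S_0$ is asymptotically stable for (3.9) with $a\equiv1$.

Let $d=\operatorname{dist}(0,\partial E(S_0))$. Choose $\eta,\Theta>0$ so that, when $a\equiv1$, solutions starting within $\eta$ of $\mathcal O$ stay within $d/4$ of it and are within $\eta/4$ after time $\Theta$. Since $a(s)\to1$, there is $s_*$ such that the following holds for small $\varepsilon$. Iterates that are within $\eta$ of $\mathcal O$ at a time $s\ge s_*$ stay within $d/2$ until the first step after $s+\Theta$, and are then again within $\eta$. By induction they remain bounded and satisfy $\|u^k\|\ge d/2$ forever.

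For $0<s\le s_*$, the variable $Y=s^{3/2}Z$ satisfies

$$Y'=-\tfrac12\big(a(s)-3/s\big)Y+s^{3/2}\mathcal V(s^{-3/2}Y).$$

The right side is uniformly Lipschitz in $Y$ and vanishes at $Y=0$. So a solution with $Z(s_*)\in\mathcal O$ has a limit $\zeta=Y(0+)$. Moreover, there is $\eta_1\in(0,1)$ such that, for any solution,

$$\|Y(s)-\zeta\|\le\eta_1\ \text{ for some }s\le\eta_1\quad\Longrightarrow\quad\operatorname{dist}(Z(s_*),\mathcal O)\le\eta/2. \tag{3.10}$$

After moving $\zeta$ slightly and decreasing $\eta_1$, we may assume that the first coordinate of $\zeta$ is nonzero. Property (3.10) is preserved if $\zeta$ is multiplied by a unit complex number.

*Step 3: intermediate times.* Let $T\ge1$, $s_0<\eta_1$ and $Y^k=s_k^{3/2}Z^k$. For $T\le t_k\le s_0/\varepsilon$ we have $1-\beta_k=3/(k+2)$. So (3.6) and (3.8) give

$$Y^{k+1}=Y^k+\frac{3e^{-2i\omega k}}{2(k+2)}\overline{Y^k}+O(h\varepsilon)(1+\|Y^k\|).$$

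By Abel summation, $\gamma_k:=\sum_{j\ge k}3e^{-2i\omega j}/(2j+4)=O(1/t_k)$. The increments of $Y^k+\gamma_k\overline{Y^k}$ are therefore $O(h\varepsilon+h/t_k^2)(1+\|Y^k\|)$. By Gronwall's inequality, a value of $Y^k$ near $\zeta$ changes by only $O(s_0+1/T)$ over this whole range.

Fix $s_0$ small, and put $R=\varepsilon^{-3/2}$. Combining Steps 1–3, we obtain the following for every large $T$ and all sufficiently small $\varepsilon$:

$(*)$ If $\|Y^k-\zeta\|\le\eta_1/2$ at the first $k$ with $t_k\ge T$, then the base iteration satisfies $\|z^k\|\le R$ from then on, and $\liminf\|u^k\|\ge d/2$.

For the first assertion, note that $\|z^k\|\le(\|\zeta\|+1)RT^{-3/2}$ until $s_k$ reaches $s_0$. Afterwards $\|z^k\|$ is bounded independently of $\varepsilon$.

*Step 4: the start.* Divide $u$ by $R$, and replace each function $q$ by $q(R\,\cdot)/R^2$. This preserves (3.5), (3.6) and all Hessian bounds. These are the only properties of the base pair used in this step, so its constants do not depend on $\varepsilon$.

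The solutions of $\ddot U+\frac3t\dot U+U=0$ in $\mathbb R^2$ are $U=(c_1\mathsf J_1(t)+c_2\mathsf Y_1(t))/t$, where $\mathsf J_1,\mathsf Y_1$ are Bessel functions and $c_1,c_2\in\mathbb R^2$. Their standard asymptotics give

$$t^{3/2}e^{-it}(U-i\dot U)\to\sqrt{2/\pi}\,e^{-3\pi i/4}(c_1-ic_2)\qquad(t\to\infty).$$

Choose $c_1,c_2$ so that this limit is $\zeta$, adjusting the phase of $\zeta$ so that $\langle e_1,c_2\rangle>0$. Fix $T$ so large that $(*)$ holds and the left side at $t=T$ is within $\eta_1/4$ of $\zeta$. As $t\to0$, we have $U\sim c/t^2$ and $\dot U\sim-2c/t^3$, where $c=-2c_2/\pi$.

Let $\mathcal C\subset\{w:\langle e_1,w\rangle\le0\}$ be a closed cone with axis $c$ and positive half-angle at most $1/(4\kappa^2)$. For every symmetric $H$ with eigenvalues in $[1/\kappa,\kappa]$,

$$\langle Hw,w'\rangle\ge\|w\|\|w'\|/(2\kappa)\qquad(w,w'\in\mathcal C). \tag{3.11}$$

For small $\bar t>0$ put $\bar u=U(\bar t)$ and $\bar F=-4\dot U(\bar t)/\bar t\sim8c/\bar t^4$. Define the $C^1$ path

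$$\hat U(t)=\bar u+\tfrac18(\bar t^2-t^2)\bar F\quad(0\le t\le\bar t),\qquad\hat U(t)=U(t)\quad(t\ge\bar t).$$

On $[0,\bar t]$, it is the solution from rest of $\ddot u+\frac3t\dot u+\bar F=0$. If $\bar t$ is small enough, then:

- $\bar F$ lies in the interior of $\mathcal C$, and $\langle e_1,\bar u\rangle\le-2$;
- $\hat U$ lies in the interior of the ball $\mathcal B$ of radius $3\|\bar u\|$ about $0$;
- $\bar u-w\in\mathcal C\setminus\{0\}$ whenever $\|w\|\le1$, or $w=U(t)$ with $t>\bar t$.

For the last property, note that $-\dot U\in\mathcal C\setminus\{0\}$ on a fixed initial interval. After that interval $U$ is bounded, while $\bar u$ tends to infinity in the direction $c$.

We now make the force equal to $\bar F$ along the initial segment. Let $0<\delta<1/2$, and let $\chi$ be smooth and convex with $\chi(t)=\max\{t,0\}$ for $|t|\ge\delta$. Define a function $q$, an affine function $\alpha$ and a function $D$ as follows.

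- In case (I), $q=\Gamma_0$, $\nabla\alpha=\nabla f_0^*(\bar F)$ and $D=\alpha-q$.
- In case (II), $q=f_0$, $\nabla\alpha=\bar F$ and $D=(\alpha-q)\circ\nabla\Gamma_0$.

In both cases the constant term of $\alpha$ is fixed by $D(\bar u)=0$. We obtain $(f,\Gamma)$ from the base pair by replacing $q$ with $q+\chi(\alpha-q)$. The new function is at least $q$, and its Hessian is

$$(1-\chi')\nabla^2q+\chi''\,\nabla(\alpha-q)\nabla(\alpha-q)^\top\succeq0.$$

The set $\{\alpha-q\ge-\delta\}$ is bounded uniformly in $\varepsilon$. So this Hessian has a bound $\bar L$ independent of $\varepsilon$.

On $\mathcal B$ we have $\nabla D(u)=H\bar F+O(\|\bar u\|)$ with $H$ as in (3.11). Here $H$ is an average of Hessians of $f_0^*$ in case (I), and $H=\nabla^2\Gamma_0(u)$ in case (II). Since $\|\bar u\|=o(\|\bar F\|)$ as $\bar t\to0$, we can fix $\bar t$ so that $\|\bar F\|\ge3\kappa$ and

$$\langle\nabla D(u),w\rangle\ge\frac{\|\bar F\|\|w\|}{3\kappa}\ge\|w\|\qquad(u\in\mathcal B,\ w\in\mathcal C). \tag{3.12}$$

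Thus $D(\hat U(t))$ has the sign of $\bar t-t$ and modulus at least $\|\hat U(t)-\bar u\|$. Also $D\le-1$ on the unit ball. In particular the modification vanishes near $0$, which proves assertion 1.

The force $F=\nabla f\circ\nabla\Gamma$ equals $\bar F$ where $D\ge\delta$, and equals $u+O(\varepsilon\|u\|)$ where $D\le-\delta$. On $\mathcal B$ it is bounded independently of $\delta$. Consider

$$\ddot u+\tfrac3t\dot u+F(u)=0,\qquad u(0)=\hat U(0),\quad\dot u(0)=0. \tag{3.13}$$

The solution equals $\hat U$ until it reaches $D=\delta$, at time $\bar t-O(\delta)$. Its velocity is then close to $-\bar t\bar F/4$. Since the acceleration is bounded, the velocity stays in $-\mathcal C$ and away from $0$ for a time independent of $\delta$. By (3.12), the solution crosses the layer $|D|\le\delta$ in time $O(\delta)$, and $D$ keeps decreasing during that fixed time. Gronwall's inequality and the bound on $D(\hat U(t))$ then show that it does not return to the layer before time $T$. It stays within $O(\delta+\varepsilon)$ of $\hat U$ in $C^1[0,T]$.

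Fix $\delta$ small and put $u^0=\hat U(0)$. We have $F_k=F(u^k)+O(h\|v^k\|+\varepsilon^2)$. For small $\varepsilon$, the cap in (1.2) is inactive up to time $T$. The recurrence $v^{k+1}=\beta_kv^k-h\bar F$ has the solution $v^k=-t_k\bar F/4$ for $k\ge2$, so $(u^k,v^k)$ follows (3.13) with error $o(1)$ on $[0,\bar t/2]$. On $[\bar t/2,T]$, (3.5) is a consistent Euler scheme for (3.13), whose coefficients are uniformly Lipschitz there. So the error is again $o(1)$.

For small $\delta$, and then small $\varepsilon$, the hypothesis of $(*)$ therefore holds. From then on, the rescaled base iterates lie in the unit ball, where $D\le-1$, and the extrapolated argument in (3.5) is within $O(h)$ of $r^k$. The modification is thus never used again, and $(*)$ proves assertion 2 with $\varepsilon_0\le d/2$.

Finally, $\langle e_1,\hat U(t)\rangle\ge\langle e_1,u^0\rangle$ and $\langle e_1,u^0\rangle\le-2$. Every rescaled iterate is within distance $1$ of $\hat U$ or of $0$. This proves assertion 3. ∎

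### 3.3. Construction of the Problems

*Proof of Theorem 3.1.* If $\ell$ were quadratic on every line through $0$, it would equal $\frac12r^\top\nabla^2\ell(0)r$. So we can choose $A$ with two orthonormal columns such that $\Phi(x)=\ell(Ax)$ is not quadratic.

Apply case (I) of Proposition 3.4, and set $\bar\beta=1-\varepsilon_0^3$ and $C=\bar L/\varepsilon_0^2$. If $\beta=1$, take $h=\varepsilon=\min\{\varepsilon_0,(\tau\mu/\bar L)^{1/2}\}$. If $\beta<1$, take $\varepsilon=\varepsilon_0$ and $h=(1-\beta)/\varepsilon_0$. In both cases $\bar Lh^2\le\tau\mu$. Define $g$ through its conjugate,

$$g^*(w)=\frac\tau{h^2}\,\Gamma\Big(u^0+\frac{h^2}\tau w\Big)-\langle\nabla\Gamma(u^0),w\rangle,\qquad\text{and let}\quad b=-A\nabla\Gamma(u^0).$$

The function $g^*$ is convex and superlinear, has a $\mu$-Lipschitz gradient, and satisfies $\nabla g^*(0)=0$. Hence $J:=g-\|\cdot\|^2/(2\mu)$ is finite and convex, and is minimized at $0$.

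By Lemma 2.1, $u^k=u^0+(h^2/\tau)A^\top y^k$ satisfies (3.5) with $\xi_k=0$, and $Ax^k-b=A\nabla\Gamma(u^k)$. Assertion 2 of Proposition 3.4 gives boundedness and (3.1). Changing $b$ to $b'$ adds errors $\|\xi_k\|\le L\|b-b'\|$, so the conclusion persists for $b'$ near $b$. ∎

**Remark 3.5.** In case (ii), the extrapolation of $r^k$ enters the proof only as an error term. Hence Theorem 3.1 with $\beta<1$ also holds for the heavy-ball variant, which evaluates $\nabla\ell$ at $Ax^k-b$ as in [4], with the coefficients (1.2). Theorem 2.2(a) holds for that variant with the same proof.

Case (II) of Proposition 3.4 shows that the roles of the two functions can be exchanged: every regular nonquadratic $\Gamma$ on $\mathbb R^2$ admits a loss for which (3.5) fails to converge. We use this to treat basis pursuit.

**Theorem 3.6.** *There are absolute constants $C>0$ and $\bar\beta<1$ such that the following holds for $J=\|\cdot\|_1$ and $X=\mathbb R^n$. For every $\beta\in[\bar\beta,1]$ and $\sigma>C(1-\beta)^2$, there are a regular loss on $\mathbb R^2$, data $A\in\mathbb R^{2\times n}$ and $b$, and parameters with $\tau\mu L\|A\|^2\le\sigma$, for which Algorithm 1 satisfies (3.1).*

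*Proof.* The function

$$\Gamma(u)=\tfrac12\|u\|^2+\tfrac12\int_1^2\max\{\langle e_1,u\rangle-c,0\}^2\,dc$$

is a regular nonquadratic loss. Apply case (II) of Proposition 3.4 to $\Phi=\Gamma^*$. Choose $\varepsilon$ and $h$ as in the previous proof, now so that $2(\bar L+1)h^2\le\sigma$.

Let $\operatorname{shrink}(t,c)=\operatorname{sgn}(t)\max\{|t|-c,0\}$, and put $y=u-u^0$, $b=-u^0$. Then $b_1>0$. On the half-plane $y_1\ge-b_1$, which is the one in assertion 3, we have

$$\nabla\Gamma(u)=y+e_1\int_1^2\operatorname{shrink}(y_1,c+b_1)\,dc-b.$$

Shrinkage is $1$-Lipschitz in its threshold. So the right side can be approximated, uniformly on $\mathbb R^2$ and to any accuracy, by a finite sum

$$\sum_j\theta_j\operatorname{shrink}(y_{i_j},c_j)\,e_{i_j}-b. \tag{3.14}$$

Here $\theta_j$ and $c_j$ are positive rationals. The weights $\theta_j$ add up to $2$ for the first coordinate and to $1$ for the second.

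Choose $\mu$ so that all the numbers $\theta_jc_j^2/\mu$ are integers. Let $A$ contain that many copies of the column $e_{i_j}/c_j$. Then (3.14) equals $\mu A\operatorname{shrink}(A^\top y,1)-b=\nabla G(y)$, and $\mu\|A\|^2=2$.

Take $\tau=h^2$ and $\ell=f+\frac\lambda2\|\cdot\|^2$ with $0<\lambda\le1$. Then $\tau\mu L\|A\|^2\le\sigma$. Suppose that $\lambda$ and the approximation error are small enough. By induction, using assertions 2 and 3, $u^k=u^0+y^k$ satisfies (3.5) with $\|\xi_k\|\le\varepsilon^2$. Since $\|\nabla\Gamma(u)\|\ge\|u\|$, (3.1) follows. ∎

## 4. Extension to the Huber Loss with Box Constraints

In Section 3 the problem depends on the step length. With constraints of the kind considered in [8, Section 4], a single problem defeats all small step lengths. Let

$$\ell(r)=\phi(r_1)+\phi(r_2),$$

where $\phi$ is a loss on $\mathbb R$ with $\phi'(\pm\infty)=\pm1$. Examples are the Huber function, $\sqrt{1+t^2}-1$ and $\log\cosh t$. In this section subscripts $1,2$ denote coordinates.

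**Theorem 4.1.** *Let $J=\|\cdot\|_1$, $X=[0,1]^2$, $x^*=(\frac12,\frac12)$ and $\beta=1$. There are a multiple $A$ of a rotation and $\mu_0,\tau_0>0$ such that, for $b=Ax^*$ and all $\mu\ge\mu_0$ and $0<\tau\le\tau_0$, Algorithm 1 satisfies*

$$\|x^k-x^*\|_\infty=\tfrac12\qquad\text{for every }k\ge0.$$

On the same problem, LB converges for small $\tau$ by Theorem 2.2(a).

*Proof.* Let $A=MR_\theta$, where $M>0$ and $R_\theta$ is the rotation by $\theta\in(0,\pi/4)$. Put $u^k=(1,1)-A^\top y^k$, $h^2=\sqrt2M\tau$ and $t_k=(k+2)h$. By Lemma 2.1, $x^k$ is the projection of $-\mu u^k$ onto $X$, and

$$u^{k+1}=u^k+\beta_k(u^k-u^{k-1})-h^2F_k,\qquad F_k=-\tfrac1{\sqrt2}R_\theta^\top\nabla\ell\big(MR_\theta(\tilde x^k-x^*)\big).$$

We always have $\|F_k\|\le1$. Suppose that $u^k$ and $u^{k-1}$ have the same sign vector $\varsigma$ and lie outside the strips $|u_i|<1/\mu$. Then $\tilde x^k-x^*=-\varsigma/2$, and $F_k\to R_\theta^\top\varsigma/\sqrt2$ as $M\to\infty$. Given $\delta>0$, choose $\theta$ near $\pi/4$ and then $M$ large. Then $F_k$ is within $\delta$ of the field $F$ that equals $e_1,e_2,-e_1,-e_2$ on the four successive quadrants.

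We first study $\ddot u+\frac3t\dot u+F(u)=0$. This equation is invariant under quarter turns and under the scaling $u(t)\mapsto\lambda^{-2}u(\lambda t)$. Call $(8u/t^2,4\dot u/t)$ the *normalized state*, and consider the compact set

$$\mathcal S=\big\{((\alpha,0),(\xi,\zeta)):\ 0\le\xi\le1,\ \ 0<\alpha\le\zeta\le1,\ \ \alpha\zeta\ge10^{-4}\big\}.$$

A solution with normalized state in $\mathcal S$ at $t=1$ enters the first quadrant. There, with $q=t^2$,

$$8u_1=\alpha-\frac{(q-1)(q-1-\xi)}q,\qquad8u_2=\zeta\,\frac{q-1}q.$$

It reaches $u_1=0$ at a unique $q\in(1+\xi,4)$. After a clockwise quarter turn, the new normalized state has coordinates

$$\alpha'=\frac{\zeta(q-1)}{q^2},\qquad\xi'=\frac\zeta{q^2},\qquad\zeta'=1-\frac{1+\xi}{q^2}.$$

Clearly $0<\xi'<1$ and $0<\alpha'<1-1/q<\zeta'<1$. If $q\le5/4$, then

$$\frac{\alpha'\zeta'}{\alpha\zeta}=\frac{q^2-1-\xi}{q^3(q-1-\xi)}\ge\frac{q+1}{q^3}\ge\frac{144}{125}.$$

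If $5/4\le q<4$, we use $\zeta\ge\sqrt{\alpha\zeta}\ge10^{-2}$ to get

$$\alpha'\zeta'>\zeta\,\frac{(q-1)^2}{q^3}\ge\frac4{125}\,10^{-2}>10^{-4}.$$

So this continuous return map sends $\mathcal S$ into its relative interior. By compactness, the corresponding arcs stay uniformly away from the origin and cross the axes uniformly transversally.

We return to the iterates, with velocity $(u^k-u^{k-1})/h$. Suppose that $t_k\ge2$ and that, up to quarter turns, the normalized state is within $\eta$ of $\mathcal S$. Rescale $t_k$ to $1$; this decreases both the time step and the width of the strips. The force is bounded and the crossings are transversal, so the passages through the strips take time $O(\eta+h+1/\mu)$. At all other steps, the iteration is an Euler scheme for the equation above with force error at most $\delta$.

Hence, at the first step with $u_1\le0$, the rotated normalized state approaches the image of $\mathcal S$, uniformly as $\eta,\delta,h,1/\mu\to0$. Its second position coordinate is $O(h)$. Fix $\eta$ small, and then take $\delta$, $h$ and $1/\mu$ small. The other three coordinates then satisfy the inequalities defining $\mathcal S$, so the new state is again within $\eta$ of $\mathcal S$.

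It remains to start this induction. As in Step 4 of Proposition 3.4, the iterates initially follow the solution from rest, $u(t)=(1-t^2/8,\,1)$. This solution reaches $u_1=0$ at $t=\sqrt8$, with rotated normalized state $((1,0),(0,1))\in\mathcal S$. So the induction starts if $\delta$, $h$ and $1/\mu$ are small.

Consequently $\|u^k\|_\infty$ is bounded below by an absolute positive constant. For large $\mu$, some coordinate of $x^k$ therefore equals $0$ or $1$ at every step. ∎

## 5. Conclusions

The linearized Bregman method converges with every smooth convex loss, but its acceleration depends on the loss being quadratic. For each regular nonquadratic loss in two or more variables, no step length makes ALB converge on all problems. With the momentum capped at $\beta$, the safe step length has order $(1-\beta)^2$. The safe effective step $\tau/(1-\beta)$ therefore tends to zero as $\beta\to1$.

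Theorem 3.1 prescribes the loss and constructs the objective, while Theorem 3.6 prescribes the $\ell_1$ objective and constructs the loss. We have not determined whether every regular nonquadratic loss fails on some basis pursuit problem with $X=\mathbb R^n$.

## References

[1] H. Attouch and P.-E. Maingé, *Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects*, ESAIM Control Optim. Calc. Var., 17 (2011).

[2] A. Beck and M. Teboulle, *Mirror descent and nonlinear projected subgradient methods for convex optimization*, Oper. Res. Lett., 31 (2003).

[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

[4] L. Bungert, T. Roith, D. Tenbrinck, and M. Burger, *A Bregman learning framework for sparse neural networks*, J. Mach. Learn. Res., 23 (2022); arXiv:2105.04319.

[5] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., 194 (2022).

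[6] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, *Global convergence of the heavy-ball method for convex optimization*, European Control Conference, 2015.

[7] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, Math. Program. (2025).

[8] B. Huang, S. Ma, and D. Goldfarb, *Accelerated linearized Bregman method*, J. Sci. Comput., 54 (2013); arXiv:1106.5413.

[9] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).

[10] C. J. Maddison, D. Paulin, Y. W. Teh, and A. Doucet, *Dual space preconditioning for gradient descent*, SIAM J. Optim., 31 (2021); arXiv:1902.02257.

[11] Y. Nesterov, *A method for solving the convex programming problem with convergence rate $O(1/k^2)$*, Dokl. Akad. Nauk SSSR, 269 (1983).

[12] K. Oikonomidis, J. Quan, and P. Patrinos, *Nonlinearly preconditioned gradient methods: momentum and stochastic analysis*, 2025.

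[13] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[14] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, *Understanding the acceleration phenomenon via high-resolution differential equations*, Math. Program., 195 (2022).

[15] W. Su, S. Boyd, and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res., 17 (2016).

[16] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.

[17] X. A. Wang, *Grassmannian, central projection, and output feedback pole assignment of linear systems*, IEEE Trans. Automat. Control, 41 (1996).

[18] W. Yin, *Analysis and generalizations of the linearized Bregman method*, SIAM J. Imaging Sci., 3 (2010).

[19] W. Yin, S. Osher, D. Goldfarb, and J. Darbon, *Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., 1 (2008).
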